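# The Exact Price of Independent Private Representations in Incomplete Multi-View Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view models often encode each view into a shared and a private representation, and require the private one to be independent of its shared partner and of the other private representations. We determine how much information this requirement costs. For every finite-alphabet memoryless source, any number of views and any pattern of exact independence constraints among the private representations, the achievable rates form an explicit polytope. Its constraints are optimal transport costs, which can be strictly smaller than the entropies that govern approximate independence. We also obtain the optimal retained information under every set of missing views, and a linear program for the worst-case loss of label information. The main tool converts pointwise near-independence into exact independence at negligible cost, without communication or common randomness. For two Gaussian views with canonical correlations $\rho_k$, the least shared rate that permits recovery with vanishing error is $\sum_k\rho_k/(1+\rho_k)$ nats.

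## 1 Introduction

Views of the same object overlap in some respects and complement each other in others. Both kinds of information matter when views can be missing and many labels must be predicted. A common design therefore gives each view a shared channel and a private channel, and trains the private channels to be independent. The design rests on the expectation that this separation removes only redundancy.

Existing methods enforce the separation in several ways. MTD [8] uses geometric constraints, while FactorCL [7], DisentangledSSL [12] and RePercENT [10] use information criteria. Our starting point is TDLSR [6]. It imposes zero mutual information between the two representations of a view and penalizes the mutual information between each pair of private representations. Its analysis treats the separation as exact and argues that, at equal fixed entropies, the resulting representation is the most informative about the labels. This raises a general question: how much information can separately computed, exactly independent representations carry?

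Three lines of work come close to this question. (i) Random binning gives *approximately* independent outputs at rates limited by joint entropies [13, 14], and approximate removal of correlation costs the mutual information [3]. These limits can fail under exact independence. (ii) Perfect privacy [1, 9] asks for exact independence from an *unprocessed* second view. When the joint probability matrix is invertible, nothing can then be retained. (iii) Exact common information [5, 15, 16, 17] concerns creating a correlation exactly. There the terminals receive a common variable, so they can switch together to a correction. Separate encoders have no such variable.

We answer the question by first making the views nearly independent at every point and then cancelling the remaining dependence exactly. Our contributions are the following.

- We give a single-letter rate region for exactly independent private representations, with the optimal retained information for every set of observed views. To our knowledge, the region was unknown even for two binary views.
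- We show that exact independence is asymptotically no more expensive than pointwise near-independence, although the encoders cannot coordinate.
- We characterize when the separation loses label information, show that exponentially small dependence already has a cost, and solve the case of two Gaussian views in closed form.

## 2 Method

This section defines the problem, describes the two stages of the encoder and states the results. Logarithms are to base 2.

### 2.1 Problem definition

Let $X=(X_1,\dots,X_V)$ have law $P$ on a product of finite alphabets. For $A\subseteq[V]$, write $X_A=(X_v)_{v\in A}$, let $P_A$ be its law, and put $r(A)=\sum_{v\in A}r_v$ for any vector $r$. Let $\mathbf X_v$ denote view $v$ of $n$ independent copies of $X$. The copies may be coordinates of one instance or instances in a batch.

A *code of length $n$* consists of channels $\mathbf X_v\to(S_v,O_v)$ with finite outputs and independent randomness. We call such channels *local*. The softmax encoders in [6, Appendix A.2] have this form. The private and shared rates are
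$$r_v=\tfrac1nI(\mathbf X_v;O_v),\qquad s_v=\tfrac1nI(\mathbf X_v;S_v\mid O_v).$$
If only the views in $B$ are observed, the classifier receives $(S_B,O_B)$.

A *pattern* $\mathcal F$ is a family of nonempty subsets of $[V]$ that contains all singletons and is closed under taking nonempty subsets. A code is *exact* if
$$I(S_v;O_v)=0\ \text{ for all }v,\qquad (O_v)_{v\in A}\text{ are mutually independent for all }A\in\mathcal F. \tag{1}$$
The *pairwise* pattern, used in [6], consists of the sets of size at most two. The *mutual* pattern consists of all nonempty sets. We do not require the shared representations of different views to agree.

Let $\mathcal C(A)$ be the set of couplings of the marginals $P_v$, $v\in A$. The central quantity is the optimal transport cost
$$\kappa(A)=\min_{Q\in\mathcal C(A)}\mathbb E_Q\big[-\log P_A(X_A)\big]. \tag{2}$$
Since $P_A(x_A)\le P_v(x_v)$ and $P_A\in\mathcal C(A)$,
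$$\max_{v\in A}H(X_v)\le\kappa(A)\le H(X_A). \tag{3}$$
The corresponding *maximal* cross-entropy was introduced by Yu and Tan [17] for exact common information. Finally, define
$$\mathcal R=\{(r,s)\ge0:\ r_v+s_v\le H(X_v)\ \ \forall v,\quad r(A)\le\kappa(A)\ \ \forall A\in\mathcal F\},$$
$$\Phi_t(B)=\min_{C\subseteq B}\{H(X_C)+t(B\setminus C)\}.$$

### 2.2 Pointwise Flat Binning Mechanism

Let $Z_v\in\{0,1\}^{b_v}$, and let $p_A$ be the density of $Z_A$ with respect to the uniform law. We call $Z$ *$\epsilon$-flat* if each $Z_v$ is exactly uniform and $|p_A-1|\le\epsilon$ everywhere for all $A\in\mathcal F$.

The first stage is random binning [11, 14], with truncation to typical sequences as in [17]. An encoder can check that its own view is typical, but it cannot check joint typicality. The most probable tuple of individually typical length-$m$ sequences has probability about $2^{-m\kappa(A)}$, which explains the role of (2).

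**Lemma 1.** *Let $r,s\ge0$ and $t=r+s$. Suppose that $r(A)<\kappa(A)$ whenever $A\in\mathcal F$ and $r(A)>0$, and that $t_v<H(X_v)$ whenever $t_v>0$. Put $b_v=\lfloor mr_v\rfloor$ and $c_v=\lfloor ms_v\rfloor$. As $m\to\infty$, there are local channels $X_v^m\to(Z_v,S^0_v)$ such that $(Z_v,S_v^0)$ is uniform on $\{0,1\}^{b_v}\times\{0,1\}^{c_v}$, $Z$ is $o(1)$-flat, and*
$$I(X_B^m;Z_B,S^0_B)\ge m\Phi_t(B)-o(m)\quad\text{for all }B.$$

### 2.3 Exact Cancellation under Local Encoding Constraints

Call $A$ *minimally dependent* if the components of $Z_A$ are not mutually independent, while those of every proper subset are. The second stage removes one such dependence at a time.

**Lemma 2.** *For every $\delta>0$ there is $\epsilon>0$, depending only on $\delta$, with the following property. Let $Z$ be $\epsilon$-flat with all $b_v\ge1$, and let $A\in\mathcal F$ be minimally dependent. Then for some $N$ there are local channels from $N$ independent copies, $Z_v^N\to Z'_v\in\{0,1\}^{b'_v}$ with $1\le b'_v\le Nb_v$, such that $Z'$ is $\epsilon$-flat, the components of $Z'_A$ are exactly independent, and*
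$$H(Z_v^N\mid Z'_v)\le\delta Nb_v\quad\text{for all }v.$$

The construction arranges the copies in columns of length $L$. A cheap private mask removes the low-order dependence in each column and leaves a remainder of size $2^{-L}$. This remainder could be cancelled by occasionally planting a column with the opposite bias, but the encoders cannot agree on a whole column.

Each encoder therefore also shuffles its rows privately. The output law then depends on a planted column only through its joint type, and there are only polynomially many types. A polynomially weak correlation, drawn from a few spare copies, now suffices to cancel the exponentially small remainder. Appendix A proves both lemmas.

### 2.4 Theoretical Results

The proofs are in Appendix B.

**Theorem 1. (Exact Rate Region.)**

*(a) Every exact code, of every length $n\ge1$, has $(r,s)\in\mathcal R$. Every code, exact or not, satisfies*
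$$I(\mathbf X_B;S_B,O_B)\le n\Phi_{r+s}(B)\quad\text{for all }B.$$

*(b) For every $(r,s)\in\mathcal R$, every $\eta>0$ and all large $n$, there is an exact code in which $O_v$ and $S_v$ are uniform strings of at most $nr_v$ and $ns_v$ bits, and*
$$I(\mathbf X_B;S_B,O_B)\ge n(\Phi_{r+s}(B)-\eta)\quad\text{for all }B\text{ simultaneously}.$$

Taking $B=\{v\}$ in (b) shows that $\mathcal R$ is the closure of the set of rates of exact codes.

Now let $Y$ be a finite-valued label vector, jointly distributed with $X$ and copied along with it. Suppose that the set $B$ is observed with probability $w_B$, independently of the data. The label information lost by a code is
$$\mathcal L=\frac1n\sum_Bw_B\big[I(\mathbf X_B;\mathbf Y)-I(S_B,O_B;\mathbf Y)\big].$$
Call $Y$ *separating* if, whenever $w_B>0$, distinct values of $X_B$ give distinct conditional laws of $Y$. This holds for Lebesgue-almost every $P_{Y|X}$, even with one binary label, since the exceptions lie in finitely many hyperplanes.

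**Theorem 2. (Price in Label Information.)** *Fix budgets $\sigma_v\ge0$ and consider exact codes of any length with $H(S_v)\le n\sigma_v$. Let $G$ be the value of the linear program*
$$G=\min_{(r,s)\in\mathcal R,\ s\le\sigma}\ \sum_Bw_B\big[H(X_B)-\Phi_{r+s}(B)\big].$$

*(a) $\inf_{\rm codes}\sup_Y\mathcal L=G$.*

*(b) For each separating $Y$, $\inf_{\rm codes}\mathcal L=0$ if and only if $G=0$. Here the code may depend on $P_{Y|X}$.*

*(c) Let $V=2$, use the pairwise pattern, and put $\Delta=H(X_1,X_2)-\kappa(\{1,2\})$. If both views are always observed, then $G=(\Delta-\sigma_1-\sigma_2)^+$. If each view is observed alone with positive probability, then $G=0$ if and only if $\sigma_1+\sigma_2\ge I(X_1;X_2)+\Delta$. For dependent views with full support, $\Delta>0$.*

Thus a narrow shared channel can force a loss for almost every label model. A wide one does not. The next statement gives an operational form, for worst-case labels, of the equal-entropy claim in [6, Theorem 2].

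**Corollary 1.** *Use the pairwise pattern and budgets $H(O_v)\le na_v$, $H(S_v)\le n\sigma_v$ with $a_v\le\sigma_v$. For any number of views, one sequence of exact codes asymptotically retains, for every $B$, as much information about $\mathbf X_B$ as any code with these budgets.*

The price also applies when dependence is only penalized strongly.

**Theorem 3. (Exponentially Small Dependence.)** *Suppose that a sequence of codes with $n\to\infty$ satisfies $D(P_{O_A}\|\prod_{v\in A}P_{O_v})\le2^{-\alpha n}$. Then*
$$\limsup r(A)\le\mathbb E_Q[-\log P_A]\quad\text{for every }Q\in\mathcal C(A)\text{ with }2D(Q\|P_A)<\alpha.$$

Taking $Q$ optimal in (2) shows that a finite exponent already forces the bound $\kappa(A)$. Mixing this $Q$ with $P_A$ shows that, if $\kappa(A)<H(X_A)$, every $\alpha>0$ forces a bound strictly below $H(X_A)$.

## 3 Examples

### 3.1 Two binary views

Let $X_1,X_2$ be fair bits that differ with probability $p\in(0,1/2)$. The coupling $X_1=X_2$ is optimal in (2), so
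$$\kappa(\{1,2\})=1+\log\frac1{1-p},\qquad\Delta=p\log\frac{1-p}p.$$
Table 1 compares three requirements. If $O_1=\mathbf X_1$, then $r_2=0$ at every length, because the matrix $P^{\otimes n}$ is invertible [1, 9]. By Theorem 1, giving up only $o(n)$ bits of the first view raises $r_2$ to $\log\frac1{1-p}$.

*Table 1: Largest total private rate $r_1+r_2$, in bits.*

| $p$ | Vanishing total variation [14] | Exact (Theorem 1) | Exact with $O_1=\mathbf X_1$ |
|---|---|---|---|
| 0.10 | 1.469 | 1.152 | 1 |
| 0.25 | 1.811 | 1.415 | 1 |
| 0.40 | 1.971 | 1.737 | 1 |

### 3.2 A threshold in the number of views

Let $V\ge2$ views be copies of a fair bit $U$, each flipped independently with probability $0.1$. Suppose that all are observed and $\sigma=0$. For the mutual pattern, $\kappa([V])=-\log\max_xP(x)<H(X)$, so $G>0$ for every $V$.

For the pairwise pattern, each pair has $\kappa=2-\log1.64$, and $G=0$ if and only if $H(X)/V\le\kappa/2$. Necessity follows by summing the pair constraints. For sufficiency take $r_v=H(X)/V$, and use that $H(X_1,\dots,X_j)/j$ is nonincreasing in $j$.

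With $h_2$ the binary entropy, $H(X)=Vh_2(0.1)+I(U;X)$. The condition becomes $I(U;X)\le(0.1741\ldots)V$, which holds for $V\ge6$. For $V=5$, majority vote errs with probability $0.00856$, so Fano's inequality gives $I(U;X)>0.92$ and the condition fails. By monotonicity it also fails for smaller $V$. Pairwise independence is therefore free exactly when there are at least six views.

## 4 Application to Gaussian Views

Let $X_1,X_2\in\mathbb R^d$ be jointly Gaussian with nonsingular covariance and canonical correlations $\rho_1,\dots,\rho_d\in[0,1)$. Exact codes are defined by (1) with the pairwise pattern. Call $\sigma$ *sufficient* if, for every $\eta>0$, some exact code of some length $n$ has $H(S_1)+H(S_2)\le n\sigma$ and admits an estimator from $(S_1,O_1,S_2,O_2)$ with $\mathbb E\|\mathbf X-\widehat{\mathbf X}\|^2\le n\eta$. The private rates are unrestricted.

**Theorem 4. (Gaussian Price.)** *The infimum of the sufficient shared rates is*
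$$\Delta_{\rm G}=(\log e)\sum_{k=1}^d\frac{\rho_k}{1+\rho_k}.$$
*It is unchanged if the encoders must be deterministic.*

For weak correlations this price is linear in the $\rho_k$, while the mutual information between the views is quadratic. The same term $\rho/(1+\rho)$ appears in the exact common information of a Gaussian pair [15, 17].

## 5 Conclusion

Exactly independent private representations are governed by the transport costs $\kappa(A)$. These costs determine the rate region, the information that survives missing views and the worst-case loss of label information. The converse holds at every length. The matching construction is asymptotic, uses the source law and is not claimed to be efficient. We have not optimized the agreement between shared representations, and the sharp tradeoff at intermediate exponents in Theorem 3 remains open.

## References

[1] Calmon, F. P.; Makhdoumi, A.; and Médard, M. 2015. Fundamental limits of perfect privacy. In *IEEE International Symposium on Information Theory*.

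[2] Dvoretzky, A.; Wald, A.; and Wolfowitz, J. 1951. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1: 59–74.

[3] Groisman, B.; Popescu, S.; and Winter, A. 2004. On the quantum, classical and total amount of correlations in a quantum state. arXiv:quant-ph/0410091.

[4] Koller, D.; and Megiddo, N. 1994. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 7(2): 260–274.

[5] Kumar, G. R.; Li, C. T.; and El Gamal, A. 2014. Exact common information. In *IEEE International Symposium on Information Theory*.

[6] Li, Q.; Xu, T.; Luo, T.; Zhong, Y.; Li, Y.; Zhou, Y.; and Hou, C. 2025. Theory-driven label-specific representation for incomplete multi-view multi-label learning. In *NeurIPS*.

[7] Liang, P. P.; et al. 2023. Factorized contrastive learning: Going beyond multi-view redundancy. In *NeurIPS*.

[8] Liu, C.; et al. 2023. Masked two-channel decoupling framework for incomplete multi-view weak multi-label learning. In *NeurIPS*.

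[9] Rassouli, B.; and Gündüz, D. 2017. On perfect privacy and maximal correlation. arXiv:1712.08500.

[10] Rizou, V.; Frossard, P.; and Thanou, D. 2026. RePercENT: Scaling disentangled representation learning beyond two modalities. arXiv:2606.05109.

[11] Slepian, D.; and Wolf, J. K. 1973. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19(4): 471–480.

[12] Wang, C.; et al. 2025. An information criterion for controlled disentanglement of multimodal data. In *ICLR*.

[13] Yang, S. 2014. Separate random number generation from correlated sources. arXiv:1409.1662.

[14] Yassaee, M. H.; Aref, M. R.; and Gohari, A. 2012. Achievability proof via output statistics of random binning. arXiv:1203.0730.

[15] Yu, L. 2026. Exact common information and exact channel synthesis for correlated Gaussian sources. arXiv:2608.26012.

[16] Yu, L. 2026. Exact common information and exact channel synthesis for correlated discrete sources. arXiv:2609.24120.

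[17] Yu, L.; and Tan, V. Y. F. 2018. On exact and ∞-Rényi common informations. arXiv:1810.00295.

## A Derivation of the Encoders

### A.1 Proof of Lemma 1

Call $x_v$ *typical* if its empirical distribution is within $m^{-1/3}$ of $P_v$ in every entry. This has probability $1-o(1)$. If all components of $x_C$ are typical, then uniformly
$$P_C^{\otimes m}(x_C)\le2^{-m(\kappa(C)-o(1))}. \tag{4}$$
Indeed, the left side equals $2^{-m\mathbb E_Q[-\log P_C]}$, where $Q$ is the joint type. Every limit point of such types lies in $\mathcal C(C)$, and the cost is lower semicontinuous.

Choose independent uniformly random maps $g_v$ from length-$m$ sequences to $\{0,1\}^{b_v+c_v}$. The *provisional output* of view $v$ is $g_v(X_v^m)$ if $X_v^m$ is typical, and a fresh uniform string otherwise. Its first $b_v$ bits form $Z_v$ and the rest form $S_v^0$.

**(i) Pointwise uniformity.** Fix $\gamma>0$. Let $A$ be a set of views, and let the integers $a_v\le b_v+c_v$ satisfy $a(C)\le m(\kappa(C)-2\gamma)$ for all nonempty $C\subseteq A$. Let $U_v$ be the first $a_v$ bits of the provisional output. We claim that, with probability $1-o(1)$ over $g$, the density of $U_A$ is everywhere within $|A|/m$ of 1.

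Renumber so that $A=\{1,\dots,d\}$. For disjoint $C,T\subseteq A$ put
$$\psi(u_C,x_T)=2^{a(C\cup T)}\Pr(U_C=u_C,\ X_T^m=x_T).$$
We prove by induction on $k$ that the following holds with probability $1-o(1)$. For all $C\subseteq\{1,\dots,k\}$, $T\subseteq\{k+1,\dots,d\}$, all $u_C$, and all $x_T$ with typical components,
$$\psi\le m^{2k}2^{-\gamma m}\ \text{ if }T\ne\emptyset,\qquad|\psi-1|\le k/m\ \text{ if }T=\emptyset. \tag{5}$$

The case $k=0$ follows from (4). For the step, fix $g_1,\dots,g_{k-1}$ satisfying the hypothesis. Only sets $C=C'\cup\{k\}$ are new, and for them
$$\psi(u_C,x_T)=\sum_{x_k}\psi(u_{C'},x_{\{k\}\cup T})\Pr(U_k=u_k\mid X_k^m=x_k).$$
The mean over $g_k$ is $\mu=\psi(u_{C'},x_T)$. Terms with atypical $x_k$ are deterministic. The others are independent and lie in $[0,\theta]$, where $\theta=m^{2k-2}2^{-\gamma m}$. Bernstein's inequality gives
$$\Pr(|\psi-\mu|>\lambda)\le2\exp\Big(-\frac{\lambda^2}{2\theta(\mu+\lambda)}\Big).$$
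If $T\ne\emptyset$, then $\mu\le\theta$ and we take $\lambda=(m^2-1)\theta$. If $T=\emptyset$, then $\mu\le2$ and we take $\lambda=1/m$. Both bounds are $e^{-\Omega(m^2)}$, and there are $2^{O(m)}$ cases. This proves (5) and the claim.

Apply the claim with $a=b$ to each member of $\mathcal F$, after deleting the views with $r_v=0$. Apply it also with $a_v=b_v+c_v$ to each singleton with $t_v>0$.

**(ii) Entropy.** For every $g$ we have $H(g_B(X_B^m))\le m\Phi_t(B)$. Two tuples that agree on exactly the views in $C$ collide under $g_B$ with probability $2^{-(b+c)(B\setminus C)}$. By Jensen's inequality,
$$\begin{aligned}\mathbb E_gH(g_B(X_B^m))&\ge-\mathbb E\log\sum_{C\subseteq B}P_C^{\otimes m}(X_C^m)\,2^{-(b+c)(B\setminus C)}\\&\ge\mathbb E\min_{C\subseteq B}\big\{-\log P_C^{\otimes m}(X_C^m)+(b+c)(B\setminus C)\big\}-V.\end{aligned}$$
By the law of large numbers in $L^1$, this is $m\Phi_t(B)-o(m)$. Markov's inequality, applied to the nonnegative deficit, lets us fix $g$ that satisfies (i) and has $H(g_B(X_B^m))\ge m\Phi_t(B)-o(m)$ for all $B$.

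**(iii) Exact marginals.** The density $q_v$ of $Z_v$ satisfies $|q_v-1|\le1/m$. With probability $1/(m+1)$, replace $Z_v$ by a fresh sample from the density $1-m(q_v-1)$. This makes $Z_v$ uniform. Local channels preserve upper and lower bounds on the ratio of a joint law to the product of its marginals, so $Z$ is $O(1/m)$-flat.

The conditional density of $S_v^0$ given $Z_v$ is now $1+O(1/m)$. Correct it in the same way, leaving $Z_v$ unchanged. The final output equals $g_v(X_v^m)$ with probability $1-o(1)$. Fano's inequality then gives $I(X_B^m;Z_B,S_B^0)\ge H(g_B(X_B^m))-o(m)$. ∎

### A.2 Masks, Seeds and Signs

A *column* of view $v$ is an element of $(\{0,1\}^{b_v})^L$. Permutations of $[L]$ act on its entries. The first lemma uses Carathéodory's support reduction, as in [4].

**Lemma 3.** *(a) For $1\le\ell\le L$ there is a random column $M_v$, any $\ell$ entries of which are independent and uniform, with $H(M_v)\le\log\binom L\ell+\ell b_v$.*

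*(b) Let $q=2^{b(A)}$. There are independent random columns $W_v$, $v\in A$, each taking at most $(L+1)^q$ values, such that $(\pi_0W_v)_{v\in A}$ is uniform when $\pi_0$ is an independent uniform permutation.*

*Proof.* A system of $k$ linear equations with a nonnegative solution has a nonnegative solution with at most $k$ nonzero entries.

In (a), the requirement consists of $\binom L\ell2^{\ell b_v}$ linear equations in the law of $M_v$, and the uniform law solves them.

In (b), it suffices that the joint type of $(W_v)_{v\in A}$ has the same law as for uniform columns. There are at most $(L+1)^q$ joint types. When the other laws are fixed, the probability of each type is linear in the law of $W_v$. Start from uniform laws and reduce their supports one at a time. In both parts the equations force total mass 1. ∎

**Lemma 4.** *Let $Z$ have uniform marginals, let $A$ be minimally dependent, and put $d=|A|$. There is $\chi\in(0,1]$ with the following property. Let $\phi$ be a function on a finite product $\prod_{v\in A}\Omega_v$ that is nonzero at no more than $K$ points and satisfies $|\phi|\le\chi K^{-d}$. Then each view $v\in A$, given $\omega_v\in\Omega_v$ and its part of $K$ copies of $Z$, can locally generate a sign $e_v\in\{\pm1\}$ so that*
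$$\Pr(e\mid\omega)=2^{-d}\Big(1+\phi(\omega)\prod_{v\in A}e_v\Big)\quad\text{for every }\omega.$$

*Proof.* Choose $z$ with $p_A(z)>1$ and put $\xi_v=\mathbf 1\{Z_v=z_v\}-2^{-b_v}$. By minimality, $\mathbb E\prod_{v\in C}\xi_v=0$ for every nonempty proper subset $C$ of $A$, and
$$\chi:=\mathbb E\prod_{v\in A}\xi_v=2^{-b(A)}(p_A(z)-1)>0.$$
Assign a separate copy $\xi^{(a)}$ to each point $a$ with $\phi(a)\ne0$. Choose $\lambda_{a,v}\in[-1/K,1/K]$ with $\prod_v\lambda_{a,v}=\phi(a)/\chi$. View $v$ draws $e_v$ with conditional mean
$$\sum_{a:\,a_v=\omega_v}\lambda_{a,v}\,\xi_v^{(a)}\in[-1,1].$$
Expand $\mathbb E\prod_{v\in C}e_v$ for nonempty $C\subseteq A$. A term vanishes unless $C=A$ and all views select the same point $a$, which forces $a=\omega$. So this expectation is $0$ for $C\ne A$ and $\phi(\omega)$ for $C=A$. These moments determine the stated law. ∎

### A.3 Proof of Lemma 2

**(i) Parameters.** Choose $\tau\in(0,1/2)$ with $h_2(\tau)+\tau<\delta$, and put $\epsilon=4^{-1/\tau}$. Let $d=|A|\ge2$ and $q=2^{b(A)}$. For large $L$ set
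$$\ell=\lfloor\tau L\rfloor,\qquad K=(L+1)^{qd},\qquad N=KL+2K.$$
Arrange $KL$ copies of $Z$ in an array with $L$ rows and $K$ columns, and reserve the other $2K$. All densities below are with respect to the uniform law.

For $B\in\mathcal F$, a column $z=(z_1,\dots,z_L)$ restricted to the views in $B$ has density
$$F_B(z)=\prod_{l=1}^Lp_B(z_l)=\sum_{T\subseteq[L]}\prod_{l\in T}(p_B(z_l)-1)=1+F_B^{\rm lo}(z)+F_B^{\rm hi}(z).$$
Here $F_B^{\rm lo}$ collects the terms with $1\le|T|\le\ell$, and $F_B^{\rm hi}$ those with $|T|>\ell$. We set $p_\emptyset=1$. The function $F_B^{\rm hi}$ is invariant under a common permutation of the rows, and
$$|F_B^{\rm hi}|\le2^L\epsilon^{\tau L}=2^{-L}. \tag{6}$$
Since $p_{A\setminus\{v\}}=1$ for $v\in A$, averaging $F_A^{\rm hi}$ over a uniform column of any one view in $A$ gives zero.

**(ii) The encoders.** Each $v\in A$ privately draws a seed $W_v$ as in Lemma 3(b), and an independent cutoff $J_v$ with
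$$\Pr(J_v=j)=\frac1{KL}\quad(1\le j\le K),\qquad\Pr(J_v=K+1)=1-\frac1L.$$
For $v\notin A$ put $J_v=K+1$. Let $\beta_j=\Pr(\min_{v\in A}J_v>j)$, and define
$$\phi_1(J_A)=\begin{cases}-\chi K^{-d}\beta_j&\text{if }J_A=(j,\dots,j)\text{ with }j\le K,\\0&\text{otherwise,}\end{cases}\qquad\phi_2(W)=\frac{(2K^2L)^d}{\chi}F_A^{\rm hi}(W).$$
The tuple $W$ takes at most $K$ values. Since $K$ is polynomial in $L$, (6) gives $|\phi_2|\le\chi K^{-d}$ for large $L$. Apply Lemma 4 to $\phi_1$ and to $\phi_2$, using $K$ reserved copies for each, and let each view multiply its two signs. Moments multiply, so the resulting signs satisfy
$$\Pr(e\mid J,W)=2^{-d}\Big(1+\phi_1(J_A)\phi_2(W)\prod_{v\in A}e_v\Big). \tag{7}$$
The triple $(J,W,e)$ is independent of the array.

Each view $v\in[V]$ now processes its part of the array as follows.

1. If $J_v\le K$, overwrite columns $J_v,\dots,K$ with fresh uniform columns. If also $e_v=+1$, write $W_v$ into column $J_v$.
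2. Apply one private uniform permutation $\pi_v$ to the rows of the whole array.
3. Add to each column, modulo 2, an independent mask distributed as in Lemma 3(a).

The result is $Z'_v$, which has $b'_v=KLb_v$ bits.

**(iii) The seeds may be treated as uniform.** Let $\pi_0$ be an independent uniform permutation, used only in the analysis. The tuple $(\pi_v\pi_0)_v$ has the same law as $(\pi_v)_v$. Hence the output law is unchanged if $\pi_0$ is applied to the rows of every view just before step 2.

Step 1 commutes with row permutations. So this amounts to applying $\pi_0$ to the original array, the fresh columns and the seeds. The first two have a permutation-invariant joint law and are independent of $(J,W,e,\pi_0)$. The output law is therefore the same as if only $W$ were replaced by $\pi_0W$.

By Lemma 3(b), $\pi_0W$ is uniform, and $\phi_2(\pi_0W)=\phi_2(W)$. To compute the output law, we may thus assume that $W$ is uniform and independent of $J$, and that (7) holds. We do so in (iv)–(vi).

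**(iv) The masks remove low-order terms.** Let $\Lambda$ be the linear operator by which steps 2 and 3 act on densities. It is positive and $\Lambda1=1$. Write $y_j$ for column $j$, across the views under consideration. If $f$ does not involve $y_j$, then
$$\Lambda\big[f\cdot F_B^{\rm lo}(y_j)\big]=0. \tag{8}$$
To see this, fix the permutations and the masks of the other columns. A term $\prod_{l\in T}(p_B-1)$ of $F_B^{\rm lo}$ reads at most $\ell$ entries of column $j$ in each view. The masks of column $j$ make all these entries independent and uniform. Each factor then has mean zero, which proves (8).

**(v) Exact independence on $A$.** Put $\Gamma_j=\prod_{i<j}F_A(y_i)$. We compute the density of the views in $A$ after step 1, treating the two summands of (7) separately.

The first summand corresponds to independent fair signs, under which all overwritten columns are independent and uniform. Proper subsets of $A$ are independent, so column $i$ has density $F_A$ if $i<\min J_A$ and density 1 otherwise. Given $J$, the density is therefore $\Gamma_{\min J_A}$. Using $\Gamma_k=1+\sum_{j<k}\Gamma_j(F_A(y_j)-1)$ and averaging over $J$ gives
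$$1+\sum_{j=1}^K\beta_j\Gamma_j\big(F_A^{\rm lo}(y_j)+F_A^{\rm hi}(y_j)\big). \tag{9}$$

The second summand is supported on the events $J_A=(j,\dots,j)$, each of probability $(KL)^{-d}$. The signed weight of $(j,e)$, as a density in $W$, is
$$(KL)^{-d}\,2^{-d}\,\phi_1\phi_2\prod_ve_v=-\beta_jF_A^{\rm hi}(W)\prod_ve_v.$$
If some $e_v=-1$, then $W_v$ is not written into the array, and averaging over it gives zero. If all signs are $+1$, then $y_j=W$ and the later columns are uniform. The second summand thus contributes
$$-\sum_{j=1}^K\beta_j\Gamma_jF_A^{\rm hi}(y_j). \tag{10}$$

The sum of (9) and (10) is $1+\sum_j\beta_j\Gamma_jF_A^{\rm lo}(y_j)$. By (8), $\Lambda$ maps it to 1. So $Z'_A$ is exactly uniform, and its components are independent.

**(vi) Flatness.** Since $d\ge2$, each single sign is fair and independent of $(J,W)$. Hence each $Z'_v$ is exactly uniform.

Let $B\in\mathcal F$. The law (7) is within a factor $1\pm K^{-d}$ of the law with independent fair signs, and the same is then true of the output laws. With independent fair signs and given $J$, the density on $B$ after step 1 is $\prod_jF_{B_j}(y_j)$, where $B_j=\{v\in B:J_v>j\}$. By (8) and (6),
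$$\Lambda\prod_jF_{B_j}(y_j)=\Lambda\prod_j\big(1+F_{B_j}^{\rm hi}(y_j)\big)\in\big[(1-2^{-L})^K,\ (1+2^{-L})^K\big].$$
Since $K2^{-L}\to0$, the tuple $Z'$ is $\epsilon$-flat for large $L$.

**(vii) Information loss.** If $J_v=K+1$, the original array of view $v$ is determined by $Z'_v$, the permutation and the masks. The complementary event has probability $1/L$. Counting also its indicator and the reserved copies,
$$H(Z_v^N\mid Z'_v)\le1+L\log L+KL(h_2(\tau)+\tau)b_v+Kb_v+2Kb_v.$$
Since $K\ge L$, this is at most $\delta Nb_v$ for large $L$. ∎

## B Detailed Proofs of the Theoretical Results

### B.1 Proof of Theorem 1

**(a)** Clearly $n(r_v+s_v)=I(\mathbf X_v;S_v,O_v)\le nH(X_v)$.

Let $Q\in\mathcal C(A)$ have finite cost, and run the same encoders on $Q^{\otimes n}$. Let $Q_O$ be the resulting law of $O_A$, and put $\Pi=\prod_{v\in A}P_{O_v}$. Each pair $(\mathbf X_v,O_v)$ keeps its law. Therefore
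$$nH(Q)\ge I_Q(\mathbf X_A;O_A)=H(Q_O)-\sum_{v\in A}H(O_v\mid\mathbf X_v)=nr(A)-D(Q_O\|\Pi). \tag{11}$$
For an exact code and $A\in\mathcal F$ we have $\Pi=P_{O_A}$. Data processing then gives $D(Q_O\|\Pi)\le nD(Q\|P_A)$, so
$$r(A)\le H(Q)+D(Q\|P_A)=\mathbb E_Q[-\log P_A].$$
Minimizing over $Q$ proves $r(A)\le\kappa(A)$.

For any code, put $U_v=(S_v,O_v)$. For $C\subseteq B$, locality gives
$$I(\mathbf X_B;U_B)\le I(\mathbf X_C;U_C)+\sum_{v\in B\setminus C}\big[H(U_v)-H(U_v\mid\mathbf X_v)\big]\le nH(X_C)+n(r+s)(B\setminus C).$$

**(b)** Since $\Phi$ is continuous, we may multiply $(r,s)$ by a constant slightly below 1. The hypotheses of Lemma 1 then hold. Fix $\delta>0$, take $\epsilon$ from Lemma 2, and apply Lemma 1 with $m$ so large that $Z$ is $\epsilon$-flat and the $o(m)$ term is at most $\delta m$. Views with $b_v=0$ have a constant private output and are left out of the next stage.

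While some member of $\mathcal F$ is dependent, apply Lemma 2 to a minimal one and regard its output as the new source. Taking independent copies and applying local channels preserves existing independence. So the process stops after at most $2^V$ rounds.

Let $O_v$ be the final output. It is computed from a tuple $\mathbf Z_v$ of $N$ copies of $Z_v$, for some $N$. Let $S_v$ consist of the corresponding copies of $S_v^0$. Since $S_v$ is independent of $\mathbf Z_v$, it is independent of $O_v$. The code is therefore exact. With $n=Nm$, its outputs are uniform strings of at most $nr_v$ and $ns_v$ bits.

No round increases the total number of bits of a view, so each round loses at most $\delta Nb_v$ bits. Hence $H(\mathbf Z_v\mid O_v)\le2^V\delta nr_v$, and
$$I(\mathbf X_B;S_B,O_B)\ge I(\mathbf X_B;S_B,\mathbf Z_B)-\sum_{v\in B}H(\mathbf Z_v\mid O_v)\ge n\big(\Phi_{r+s}(B)-\delta-2^V\delta\,r([V])\big).$$
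Take $\delta$ small. For other large lengths, repeat the code and discard the leftover copies. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**(a)** Put $U_B=(S_B,O_B)$. Since $U_B-\mathbf X_B-\mathbf Y$ is a Markov chain,
$$n\mathcal L=\sum_Bw_BI(\mathbf X_B;\mathbf Y\mid U_B)\le\sum_Bw_BH(\mathbf X_B\mid U_B),$$
with equality for $Y=X$. The budget implies $s\le\sigma$. By Theorem 1, the right side is at least $nG$, and it can be made at most $n(G+\eta)$ for any $\eta>0$.

**(b)** If $G=0$, use (a). Suppose $G>0$. Let $f_B(\nu)$ be the mutual information across the channel $P_{Y|X_B}$ when the input has law $\nu$ on the support of $P_B$. If $w_B>0$, this continuous function vanishes only at point masses. By compactness there is $c>0$ with $f_B(\nu)\ge c(H(\nu)-G/2)$ for all $\nu$ and all such $B$.

Index the copies by superscripts, and let $\nu_i$ be the conditional law of $X_B^{(i)}$ given $(U_B,X_B^{(<i)})$. Given $X_B^{(<i)}$, the labels $Y^{(<i)}$ are independent of $(U_B,Y^{(i)})$. Hence
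$$\begin{aligned}I(\mathbf X_B;\mathbf Y\mid U_B)&\ge\sum_i\big[H(Y^{(i)}\mid U_B,X_B^{(<i)})-H(Y\mid X_B)\big]\\&=\sum_i\mathbb Ef_B(\nu_i)\ge c\big(H(\mathbf X_B\mid U_B)-nG/2\big).\end{aligned}$$
Averaging over $B$ gives $\mathcal L\ge cG/2$ for every admissible code.

**(c)** Write $\kappa=\kappa(\{1,2\})$. If both views are always observed, then $\Phi_{r+s}(\{1,2\})\le\kappa+\sigma_1+\sigma_2$, so $G\ge(\Delta-\sigma_1-\sigma_2)^+$. For the converse, choose $0\le s\le\sigma$ with $s_1+s_2=\min(\Delta,\sigma_1+\sigma_2)$, and put $r_1=H(X_1)-s_1$ and $r_2=\kappa-r_1$. Both are nonnegative by (3). Also $r_1+s_1=H(X_1)$ and $r_2+s_2\le H(X_2\mid X_1)$. So $(r,s)\in\mathcal R$ and $\Phi_{r+s}(\{1,2\})=\kappa+s_1+s_2$.

If each view is sometimes observed alone, then $G=0$ exactly when some feasible point has $r_v+s_v=H(X_v)$ for both $v$. This requires
$$s_1+s_2\ge H(X_1)+H(X_2)-\kappa=I(X_1;X_2)+\Delta.$$
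By (3), the right side is at most $\min_vH(X_v)$. So every $0\le s\le\sigma$ with this sum gives such a point.

Finally, suppose that $P$ has full support and $\Delta=0$. Then $P$ minimizes (2) and can be perturbed in both directions along any $2\times2$ alternating cycle. Hence $P(x,y)P(x',y')=P(x,y')P(x',y)$ for all arguments, and the views are independent. ∎

*Proof of Corollary 1.* Put $t_v=\min\{a_v+\sigma_v,H(X_v)\}$. By Theorem 1(a), every code within the budgets retains at most $n\Phi_t(B)$. Split $t_v=r_v+s_v$ in the proportion $a_v:\sigma_v$. Then $r_v\le H(X_v)/2$, so $r_u+r_v\le\kappa(\{u,v\})$ by (3). Apply Theorem 1(b). ∎

### B.3 Proof of Theorem 3

Use the notation of (11). Put $D_0=D(Q\|P_A)$ and choose $\eta>0$ with $D_0+\eta<\alpha/2$. Let
$$\mathcal E=\{o:Q_O(o)>2^{n(D_0+2\eta)}\Pi(o)\}.$$
Then $\Pi(\mathcal E)\le2^{-n(D_0+2\eta)}$, and Pinsker's inequality gives $P_{O_A}(\mathcal E)\le\Pi(\mathcal E)+2^{-\alpha n/2}$. By the law of large numbers, $Q^{\otimes n}\le2^{n(D_0+\eta)}P_A^{\otimes n}$ outside a set of $Q^{\otimes n}$-probability $o(1)$. Therefore
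$$Q_O(\mathcal E)\le2^{n(D_0+\eta)}P_{O_A}(\mathcal E)+o(1)=o(1).$$
Also $Q\le c\prod_{v\in A}P_v$ for some constant $c$, so $Q_O\le c^n\Pi$. It follows that $D(Q_O\|\Pi)\le n(D_0+2\eta)+o(n)$. Substitute this into (11) and let $\eta\to0$. ∎

### B.4 Proof of Theorem 4

Invertible affine maps of the individual views do not change which rates are sufficient. So assume that both views are standard Gaussian, with cross-covariance $\operatorname{diag}(\rho_k)$. Put $I=I(X_1;X_2)$. The information density is
$$\iota(x,y)=I+(\log e)\sum_k\frac{2\rho_kx_ky_k-\rho_k^2(x_k^2+y_k^2)}{2(1-\rho_k^2)}. \tag{12}$$
Take nested finite partitions of $\mathbb R^d$ into boxes that generate the Borel sets. For one such partition, let $\widetilde X_v$ be the cell containing $X_v$, and put $\widetilde H=H(\widetilde X_1)=H(\widetilde X_2)$ and $\widetilde I=I(\widetilde X_1;\widetilde X_2)$. Under refinement, $\widetilde I\to I$.

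**(i) Lower bound.** Let $\sigma$ be sufficient. Fix a partition and take a code with error $\eta$. Cell boundaries have probability zero, so Markov's and Fano's inequalities give $H(\widetilde{\mathbf X}\mid S,O)\le n\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$, uniformly in $n$. By data processing,
$$\sum_vH(O_v\mid\widetilde{\mathbf X}_v)-H(O\mid\widetilde{\mathbf X})=I(\widetilde{\mathbf X}_1,O_1;\widetilde{\mathbf X}_2,O_2)-n\widetilde I\le n(I-\widetilde I).$$
Consequently,
$$n\big(2\widetilde H-\widetilde I-\omega(\eta)\big)\le I(\widetilde{\mathbf X};O)+n\sigma\le\sum_vI(\widetilde{\mathbf X}_v;O_v)+n(I-\widetilde I+\sigma). \tag{13}$$

Define a coupling $Q$ by drawing one cell with its Gaussian probability, and then drawing both views independently from the Gaussian law conditioned on that cell. Then $D(Q\|P)=\widetilde H-\mathbb E_Q\iota$. Under $Q^{\otimes n}$, the private outputs are independent given the common cell sequence. The argument of (11), applied to this sequence, gives
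$$\sum_vI(\widetilde{\mathbf X}_v;O_v)\le n\widetilde H+nD(Q\|P)=n(2\widetilde H-\mathbb E_Q\iota).$$
Combine this with (13) and let $\eta\to0$ to get $\sigma\ge\mathbb E_Q\iota-I$. Under refinement,
$$\mathbb E_Q[X_{1,k}X_{2,k}]=\mathbb E\big[\mathbb E[X_{1,k}\mid\widetilde X_1]^2\big]\to1.$$
By (12), $\mathbb E_Q\iota-I\to\Delta_{\rm G}$.

**(ii) The price of the quantized source.** Since $2x_ky_k\le x_k^2+y_k^2$, we have $2^{\iota(x,y)}\le f(x)f(y)$, where
$$f(x)=2^{I/2}\exp\Big(\sum_k\frac{\rho_kx_k^2}{2(1+\rho_k)}\Big).$$
The function $f$ is at least 1, is integrable under the standard Gaussian law, and satisfies $2\mathbb E\log f=I+\Delta_{\rm G}$. Let $\widetilde f$ be its conditional mean on each cell. The quantized information density is at most $\log\widetilde f(\widetilde x_1)+\log\widetilde f(\widetilde x_2)$. So the quantity $\Delta$ of Theorem 2(c), computed for the quantized source, satisfies
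$$\widetilde\Delta\le2\mathbb E\log\widetilde f-\widetilde I\longrightarrow\Delta_{\rm G}.$$
The limit follows from martingale convergence in $L^1$, because $\log$ is Lipschitz on $[1,\infty)$.

**(iii) Upper bound.** Let $\sigma>\Delta_{\rm G}$ and $\eta>0$. Choose a partition with $\widetilde\Delta<\sigma$ whose cell centroids approximate $X$ with mean squared error below $\eta/2$. Choose $\zeta>0$ with $\widetilde\Delta+4\zeta<\sigma$. Theorem 2(a) and (c) give an exact code for the quantized source with
$$H(S_1)+H(S_2)\le n\widetilde\Delta,\qquad H(\widetilde{\mathbf X}\mid S,O)<n\zeta.$$

Repeat this code on $N$ blocks, and let $S_v,O_v$ now denote the outputs of all blocks. We use the Slepian–Wolf theorem with side information ([11]; [14, Lemma 1]): if each local message rate exceeds the conditional entropy of the source pair given the side information, the pair can be decoded with error probability tending to zero. It provides local messages $M_v$ of $k=\lceil Nn\zeta\rceil$ bits such that all cells are decoded from $(S,O,M_1,M_2)$ with error probability $o(1)$ as $N\to\infty$.

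These messages must be added without violating (1). Given $(S_v,O_v)$, divide $[0,1]$ into intervals whose lengths are the conditional probabilities of the values of $M_v$. Draw a uniform point in the interval of the actual value, and let $S'_v$ be its first $2k$ binary digits. The point is uniform on $[0,1]$ and independent of $(S_v,O_v)$. Hence $(S_v,S'_v)$ is independent of $O_v$. Moreover, $(S_v,S'_v,O_v)$ determines $M_v$ unless the dyadic cell of the point contains a division point, which has probability at most $2^{-k}$.

The new code is exact and has total shared rate at most $\widetilde\Delta+4\zeta+o(1)$. Estimate each copy by its decoded centroids. There are finitely many centroids and the decoding error probability vanishes, so the mean squared error per copy is below $\eta$ for large $N$. Thus $\sigma$ is sufficient.

**(iv) Deterministic encoders.** The theorem of Dvoretzky, Wald and Wolfowitz [2] states the following. Given finitely many finite atomless measures and a randomized map to a finite set, some deterministic measurable map has the same image of each measure. Apply it to the first encoder and the measures
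$$\Pr\big(\mathbf X_1\in\cdot\,,\ \widetilde{\mathbf X}=a,\ (S_2,S_2',O_2)=b\big),$$
indexed by $(a,b)$. Then apply it in the same way to the second encoder. The joint law of the cells and all outputs is unchanged. Exactness, the shared rate and the decoding error probability are therefore preserved, and so is the error bound in (iii). ∎
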